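# AN ELEMENTARY PROOF OF THE CHARACTERIZATION OF FULL STABILITY IN NONDEGENERATE SECOND-ORDER CONE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich, Outrata, and Sarabi showed that a nondegenerate stationary point of a second-order cone program with $\mathcal C^2$ data is a fully stable local minimizer exactly when it satisfies the strong second-order sufficient condition. We give a short proof of this theorem, for any finite product of Lorentz cones and without strict complementarity. The constraints are first reduced to the vertex of a cone. Sufficiency then follows by differentiating the optimality conditions, written with the Jordan product, along secants. Necessity follows by comparing two points of the face exposed by the Lagrange multiplier. Beyond elementary calculus and convexity, the proof needs only the implicit function theorem and the Lagrange multiplier rule.

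**Key words.** second-order cone programming, full stability, tilt stability, nondegeneracy, strong second-order sufficient condition, Jordan product

**AMS subject classifications.** 90C31, 90C30, 49J52

## 1. Introduction

This paper concerns local minimizers of the parametric *second-order cone program* (SOCP)

$$
\mathcal P(w,v):\qquad \text{minimize }\ \varphi_0(x,w)-\langle v,x\rangle\quad\text{subject to}\quad \Phi(x,w)\in\mathcal Q. \tag{1.1}
$$

Here $x,v\in\mathbb R^n$ and $w\in\mathbb R^d$, the data $\varphi_0$ and $\Phi=(\Phi^1,\dots,\Phi^J)$ are $\mathcal C^2$-smooth around a reference pair $(\bar x,\bar w)$, and

$$
\mathcal Q:=\prod_{j=1}^J\mathcal Q_{m_j+1}\subset\mathbb R^l,\qquad \mathcal Q_{m+1}:=\big\{(z_0,z_r)\in\mathbb R\times\mathbb R^m\ \big|\ z_0\ge\|z_r\|\big\}.
$$

We count $\mathcal Q_1=\mathbb R_+$ among the Lorentz cones.

Levy, Poliquin, and Rockafellar [10] introduced *full stability* as an extension of the *tilt stability* of Poliquin and Rockafellar [17]. For SOCPs it was characterized by Mordukhovich, Outrata, and Sarabi [14, Theorem 4.8]: a *nondegenerate* stationary point is a fully stable local minimizer if and only if it satisfies the *strong second-order sufficient condition* (SSOSC). This condition is due to Bonnans and Ramírez [4] and extends that of Robinson [18].

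The proof in [14] rests on the coderivative criterion of [10], a second-order chain rule [12], and the coderivative of the projection onto the Lorentz cone [16]. It also requires two calculations of second-order subdifferentials, each split into six cases. A second route combines two substantial theorems. Under nondegeneracy, full stability is equivalent to strong regularity at a local minimizer by Mordukhovich, Nghia, and Rockafellar [13, Theorem 5.6], and the latter is equivalent to SSOSC by [4, Theorem 30]. Later work treats tilt stability without nondegeneracy [2], the Aubin property [6], and general composite models [3, 8, 15, 20], all by means of generalized differentiation.

Our goal is to prove the theorem of [14] in its full generality without any of these results. After the constraints are reduced to the vertex of a cone, two observations do the work.

- Complementarity is a *smooth equation* in the Jordan product. Its linearization at the vertex describes exactly the span of the critical cone. This gives sufficiency.
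- The reference multiplier is complementary to *every* point of the face that it exposes. Differences of directions along this face fill the same span. This gives necessity.

Neither argument distinguishes cases according to the position of the multiplier. The theorem is not new, and our contribution is this way of proving it.

Several ingredients are borrowed. The reduction, and the interpretation of the curvature term as the Hessian of the reducing map, come from Bonnans and Shapiro [5, section 3.4.4] and from [4]. The Jordan form of complementarity is classical [1]. Testing Lipschitz continuity along secants is the idea behind Kummer's inverse function theorem [9]; see also [3]. Lemma 4.1 is a version of the known passage from tilt stability to uniform quadratic growth [17, Theorem 1.3], [7, Theorem 3.3], which we prove directly. Uniform growth is also the way to strong second-order conditions in [5, section 5.1] and [4].

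Section 2 fixes the definitions and the classical facts that we use. Section 3 carries out the reduction, section 4 proves the theorem, and section 5 comments on the scope of the argument.

We write $A^*$ for the transpose of a matrix $A$ and $\mathbb B_\gamma(x)$ for the closed ball of radius $\gamma$ around $x$. The tangent and normal cones of convex analysis are $T_{\mathcal Q}$ and $N_{\mathcal Q}$, and $\operatorname{lin}T$ is the largest subspace contained in a convex cone $T$.

## 2. Definitions and classical tools

Put $p:=(w,v)$ and $f(x,p):=\varphi_0(x,w)-\langle v,x\rangle$, and fix $\bar p=(\bar w,\bar v)$. For $\gamma>0$, let $m_\gamma(p)$ and $M_\gamma(p)$ be the optimal value and the solution set of $\mathcal P(p)$ under the additional constraint $x\in\mathbb B_\gamma(\bar x)$.

**Definition 2.1** (full and tilt stability). The point $\bar x$ is a *fully stable* local minimizer of $\mathcal P(\bar p)$ if, for some $\gamma>0$, we have $M_\gamma(\bar p)=\{\bar x\}$ and both $M_\gamma$ and $m_\gamma$ are single valued and Lipschitz continuous around $\bar p$. It is *tilt stable* if the same holds with $w$ fixed at $\bar w$.

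Every product $K$ of Lorentz cones is pointed and self-dual. In particular, $\langle\mu,y\rangle\ge0$ for all $\mu,y\in K$.

Denote $\bar z:=\Phi(\bar x,\bar w)$, $A:=\nabla_x\Phi(\bar x,\bar w)$, $A_j:=\nabla_x\Phi^j(\bar x,\bar w)$, and $L(x,w,\lambda):=\varphi_0(x,w)-\langle\lambda,\Phi(x,w)\rangle$. Throughout, $\bar x$ is a *stationary point* with multiplier $\bar\lambda$:

$$
\bar v=\nabla_xL(\bar x,\bar w,\bar\lambda),\qquad \bar z\in\mathcal Q,\qquad\bar\lambda\in\mathcal Q,\qquad\langle\bar\lambda,\bar z\rangle=0. \tag{2.1}
$$

By self-duality, the last three conditions mean that $-\bar\lambda\in N_{\mathcal Q}(\bar z)$. As in [14, (4.34), (4.39)], define the *critical cone* and the Hessian with its *curvature term* by

$$
\mathcal C:=\big\{u\ \big|\ Au\in T_{\mathcal Q}(\bar z)\cap\bar\lambda^\perp\big\},\qquad
H:=\nabla^2_{xx}L(\bar x,\bar w,\bar\lambda)-\sum_{j\in J_b}\frac{\bar\lambda_0^j}{\bar z_0^j}\,A_j^*\begin{pmatrix}1&0\\0&-I_{m_j}\end{pmatrix}A_j ,
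$$

where $J_b:=\{j\mid \bar z^j\in\operatorname{bd}\mathcal Q_{m_j+1}\setminus\{0\}\}$.

**Definition 2.2** (nondegeneracy and SSOSC). The point $\bar x$ is *nondegenerate* if

$$
A\mathbb R^n+\operatorname{lin}T_{\mathcal Q}(\bar z)=\mathbb R^l. \tag{2.2}
$$

It satisfies *SSOSC* if

$$
\langle Hu,u\rangle>0\quad\text{for all }\ u\in\operatorname{span}\mathcal C\setminus\{0\}. \tag{2.3}
$$

We use the *Lagrange multiplier rule* in the following form [5, Theorem 3.9]. Let $g$ and $G$ be $\mathcal C^1$-smooth, and let $K$ be a product of Lorentz cones. If $x$ locally minimizes $g$ subject to $G(x)\in K$ and $\nabla G(x)$ is surjective, then

$$
\nabla g(x)=\nabla G(x)^*\mu\quad\text{and}\quad\langle\mu,G(x)\rangle=0\quad\text{for some }\mu\in K. \tag{2.4}
$$

We also use the fact that a $\mathcal C^1$ mapping $\Theta$ can be differentiated along secants. If $a_k,a_k'\to\bar a$ and $t_k>0$, then

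$$
\frac{a_k-a_k'}{t_k}\to b\quad\Longrightarrow\quad\frac{\Theta(a_k)-\Theta(a_k')}{t_k}\to\nabla\Theta(\bar a)b. \tag{2.5}
$$

## 3. Reduction of SOCPs at nondegenerate points

The *Jordan product* on $\mathbb R\times\mathbb R^m$ is the bilinear map

$$
\mu\circ y:=\big(\langle\mu,y\rangle,\ \mu_0y_r+y_0\mu_r\big).
$$

On a product of such spaces it acts blockwise.

**Lemma 3.1** (span of an exposed face). *Let $K$ be a product of Lorentz cones, and let $\mu\in K$. Then*

$$
\operatorname{span}(K\cap\mu^\perp)=\{y\mid\mu\circ y=0\}.
$$

*In particular, $\mu\circ y=0$ whenever $y\in K$ and $\langle\mu,y\rangle=0$.*

*Proof.* For $y\in K$, every block contributes a nonnegative term to $\langle\mu,y\rangle$, so it suffices to treat one block. If $\mu=0$, both sides are the whole space. Otherwise $\mu_0>0$.

For $y\in K\cap\mu^\perp$, expanding the square and using $\|y_r\|\le y_0$ and $\|\mu_r\|\le\mu_0$ gives

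$$
\|\mu_0y_r+y_0\mu_r\|^2\le2\mu_0y_0\langle\mu,y\rangle=0,
$$

so $\mu\circ y=0$. Conversely, $\mu\circ y=0$ gives $\langle\mu,y\rangle=0$ and $\|y_r\|=|y_0|\,\|\mu_r\|/\mu_0\le|y_0|$. Hence $y$ or $-y$ belongs to $K\cap\mu^\perp$. ∎

The next lemma moves the reference point to the vertex of a cone and absorbs the curvature term into an ordinary Hessian.

**Lemma 3.2** (reduction to the vertex). *Assume (2.1) and (2.2). Then there are a product $K$ of Lorentz cones, a vector $\bar\mu\in K$, and a $\mathcal C^2$ mapping $G$ defined around $(\bar x,\bar w)$ such that, with*

$$
B:=\nabla_xG(\bar x,\bar w),\qquad\widehat L(x,p,\mu):=f(x,p)-\langle\mu,G(x,w)\rangle,
$$

*the following assertions hold.*

(i) *$G(\bar x,\bar w)=0$ and $B$ is surjective. Near $(\bar x,\bar w)$, we have $\Phi(x,w)\in\mathcal Q$ if and only if $G(x,w)\in K$.*

(ii) *$\nabla_x\widehat L(\bar x,\bar p,\bar\mu)=0$ and $\nabla_{xx}^2\widehat L(\bar x,\bar p,\bar\mu)=H$.*

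(iii) *$\mathcal C=\{u\mid Bu\in K\cap\bar\mu^\perp\}$ and $\operatorname{span}\mathcal C=\{u\mid\bar\mu\circ Bu=0\}$.*

(iv) *There is a $\mathcal C^1$ mapping $X$, defined around $(0,\bar w)\in\mathbb R^n\times\mathbb R^d$, with*

$$
X(0,\bar w)=\bar x,\qquad\nabla_\xi X(0,\bar w)=I,\qquad G\big(X(\xi,w),w\big)=B\xi .
$$

*Proof.* Discard the blocks with $\bar z^j\in\operatorname{int}\mathcal Q_{m_j+1}$. (If no block remains, all terms involving $G$ are absent in what follows.) For the other blocks put

$$
\begin{array}{llll}
h^j(z):=z^j,&K^j:=\mathcal Q_{m_j+1},&\bar\mu^j:=\bar\lambda^j&\text{if }\bar z^j=0,\\[1mm]
h^j(z):=\dfrac{(z_0^j)^2-\|z_r^j\|^2}{2\bar z_0^j},&K^j:=\mathbb R_+,&\bar\mu^j:=\bar\lambda_0^j&\text{if }j\in J_b.
\end{array}
$$

Let $h:=(h^j)$, $K:=\prod K^j$, $G(x,w):=h(\Phi(x,w))$, and $E:=\nabla h(\bar z)$, so that $B=EA$.

Block by block, we see that $h(\bar z)=0$, that $E$ is surjective, and that $z\in\mathcal Q$ is equivalent to $h(z)\in K$ for $z$ near $\bar z$. Likewise $T_{\mathcal Q}(\bar z)=\{z\mid Ez\in K\}$. Since $K$ is pointed, $\operatorname{lin}T_{\mathcal Q}(\bar z)=\ker E$. Applying $E$ to (2.2) shows that $B$ is surjective, which proves (i).

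Lemma 3.1 gives $\bar\lambda\circ\bar z=0$. Hence $\bar\lambda^j=\bar\lambda_0^j\,(1,-\bar z_r^j/\bar z_0^j)$ whenever $\bar z^j\ne0$. For an interior block, $\langle\bar\lambda^j,\bar z^j\rangle=0$ then forces $\bar\lambda^j=0$. Thus $\bar\lambda=E^*\bar\mu$. The Hessian of $h^j$ in $z^j$ is $\operatorname{diag}(1,-I_{m_j})/\bar z_0^j$ for $j\in J_b$, and the other $h^j$ are linear. Now (ii) follows from (2.1) and the chain rule.

The formula for $T_{\mathcal Q}(\bar z)$ and the identity $\langle\bar\lambda,Au\rangle=\langle\bar\mu,Bu\rangle$ give the first equality in (iii). The second follows from Lemma 3.1, because taking preimages under a surjective linear map commutes with taking spans of convex cones.

For (iv), consider the equation $G(\bar x+\xi+B^*a,w)-B\xi=0$ at $(a,\xi,w)=(0,0,\bar w)$. Its derivative in $a$ is the invertible matrix $BB^*$, and its derivative in $\xi$ vanishes. The implicit function theorem gives a $\mathcal C^1$ solution $a(\xi,w)$ with $a(0,\bar w)=0$ and $\nabla_\xi a(0,\bar w)=0$. Put $X(\xi,w):=\bar x+\xi+B^*a(\xi,w)$. ∎

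In [14] the hypothesis (2.2) may be replaced by the *second-order constraint qualification* (SOCQ)

$$
\partial^2\delta_{\mathcal Q}(\bar z,\bar y)(0)\cap\ker A^*=\{0\}\quad\text{for some }\bar y\in N_{\mathcal Q}(\bar z). \tag{3.1}
$$

Here $q\in\partial^2\delta_{\mathcal Q}(\bar z,\bar y)(0)$ means that $(q,0)$ is a limit of regular (Fréchet) normals to $\operatorname{gph}N_{\mathcal Q}$ at points tending to $(\bar z,\bar y)$. The two hypotheses are equivalent by [14, Theorem 3.9]. To cover both without citing that result, we prove the one implication needed. A reader who assumes (2.2) may skip it.

**Proposition 3.3** (SOCQ implies nondegeneracy). *If $\bar z\in\mathcal Q$ and (3.1) holds, then (2.2) holds.*

*Proof.* By passing to orthogonal complements, (2.2) reads $\operatorname{span}N_{\mathcal Q}(\bar z)\cap\ker A^*=\{0\}$. It therefore suffices to show that every $q=q_1-q_2$ with $q_1,q_2\in N_{\mathcal Q}(\bar z)$ belongs to $\partial^2\delta_{\mathcal Q}(\bar z,\bar y)(0)$.

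For $\varepsilon>0$, both $y_\varepsilon:=\bar y+\varepsilon q_2$ and $y_\varepsilon+\varepsilon q$ lie in $N_{\mathcal Q}(\bar z)$. Monotonicity of $N_{\mathcal Q}$ gives

$$
\varepsilon\langle q,z-\bar z\rangle\le\langle y-y_\varepsilon,z-\bar z\rangle\le\|(z-\bar z,\,y-y_\varepsilon)\|^2\quad\text{for all }(z,y)\in\operatorname{gph}N_{\mathcal Q}.
$$

Thus $(q,0)$ is a regular normal to the graph at $(\bar z,y_\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

## 4. Characterization of full stability

We begin with a lemma that involves no cones. The first step of its proof is a local form of Minty's argument [11]. The second is the usual duality between Lipschitz gradients and strong convexity; cf. [19, Proposition 12.60].

**Lemma 4.1** (quadratic growth at points of contact). *Let $\Omega\subset\mathbb R^n$, let $g\colon\Omega\to\mathbb R$, and let $V$ be a closed ball of positive radius centered at $0\in\mathbb R^n$. Suppose that $M\colon V\to\Omega$ is Lipschitz continuous with constant $\kappa>0$, that $M(0)=\bar x$, and that $M(v)$ minimizes $g-\langle v,\cdot\rangle$ over $\Omega$ for every $v\in V$. Let $\psi$ be $\mathcal C^2$-smooth around $\bar x$ with*

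$$
\psi(\bar x)=g(\bar x),\qquad\nabla\psi(\bar x)=0,\qquad\psi\le g\ \text{ on }\Omega\text{ near }\bar x.
$$

*Then all $x,y\in\Omega$ sufficiently close to $\bar x$ with $\psi(x)=g(x)$ satisfy*

$$
g(y)\ge g(x)+\langle\nabla\psi(x),y-x\rangle+\frac1{4\kappa}\|y-x\|^2. \tag{4.1}
$$

*Proof.* Let $m(v)$ be the minimum of $g-\langle v,\cdot\rangle$ over $\Omega$. Using each of $M(v)$ and $M(v')$ as a competitor for the other, we obtain for $v,v'\in V$ that

$$
0\le m(v)-m(v')-\langle v'-v,M(v)\rangle\le\langle v'-v,M(v')-M(v)\rangle\le\kappa\|v'-v\|^2. \tag{4.2}
$$

So $m$ is continuous on $V$, and $\nabla m=-M$ in its interior. Take $x\in\Omega$ near $\bar x$ with $\psi(x)=g(x)$, and put $v:=\nabla\psi(x)$.

*Step 1: $M(v)=x$.* Choose, independently of $x$, a ball $U$ around $\bar x$ and $\rho>0$ such that $\|\nabla^2\psi\|\le\rho$ on $U$ and $\psi\le g$ on $\Omega\cap U$. Taylor's formula for $\psi$ gives

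$$
g(y)\ge g(x)+\langle v,y-x\rangle-\frac\rho2\|y-x\|^2\quad\text{for all }y\in\Omega\cap U. \tag{4.3}
$$

Consider the gap $e(\eta):=g(x)-\langle\eta,x\rangle-m(\eta)\ge0$, and let $v'$ minimize $e(\eta)+\frac1{2\rho}\|\eta-v\|^2$ over $\eta\in V$. Then $\|v'-v\|^2\le2\rho\,e(v)$. As $x\to\bar x$, we have $v\to0$ and $e(v)\to\psi(\bar x)-m(0)=0$. So for $x$ close to $\bar x$, the point $v'$ is interior to $V$ and $x':=M(v')$ lies in $U$.

The gradient of the minimized function vanishes at $v'$, which means that $v'=v+\rho(x-x')$. Together with (4.3) at $y=x'$, this yields

$$
0\le e(v')=g(x)-g(x')+\langle v,x'-x\rangle-\rho\|x'-x\|^2\le-\frac\rho2\|x'-x\|^2 .
$$

Hence $x'=x$ and $v'=v$, as claimed.

*Step 2: growth.* For $x,y\in\Omega$ close to $\bar x$, the vector $\eta:=v+(y-x)/(2\kappa)$ lies in $V$. By (4.2) and Step 1,

$$
g(y)\ge m(\eta)+\langle\eta,y\rangle\ge g(x)+\langle\eta,y-x\rangle-\kappa\|\eta-v\|^2 .
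$$

The last expression equals the right-hand side of (4.1). ∎

We can now prove the main theorem. The equivalence of (i) and (iii) is [14, Theorem 4.8], and the version for tilt stability is noted there as well.

**Theorem 4.2** (SSOSC characterization of full stability). *Let $\varphi_0$ and $\Phi$ in (1.1) be $\mathcal C^2$-smooth around $(\bar x,\bar w)$, and let $(\bar x,\bar\lambda)$ satisfy (2.1). Assume either nondegeneracy (2.2) or SOCQ (3.1). Then the following are equivalent:*

(i) *$\bar x$ is a fully stable local minimizer of $\mathcal P(\bar w,\bar v)$;*

(ii) *$\bar x$ is a tilt-stable local minimizer of $\mathcal P(\bar w,\bar v)$;*

(iii) *SSOSC (2.3) holds.*

*Proof.* By Proposition 3.3 we may assume (2.2) and use Lemma 3.2. Put

$$
g:=f(\cdot,\bar p),\qquad\psi:=\widehat L(\cdot,\bar p,\bar\mu)=g-\langle\bar\mu,G(\cdot,\bar w)\rangle .
$$

Then $\psi(\bar x)=g(\bar x)$, $\nabla\psi(\bar x)=0$, and $\nabla^2\psi(\bar x)=H$. Moreover, $\psi\le g$ at all feasible points of $\mathcal P(\bar p)$ near $\bar x$. The implication (i)⇒(ii) is immediate from Definition 2.1.

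**(ii)⇒(iii).** Take $\gamma$ from the definition of tilt stability. Lemma 4.1 applies to $g$ and $\psi$ with

$$
\Omega:=\{x\in\mathbb B_\gamma(\bar x)\mid\Phi(x,\bar w)\in\mathcal Q\},\qquad M(v):=M_\gamma(\bar w,\bar v+v).
$$

Let $u\in\operatorname{span}\mathcal C$, and write $u=b-a$ with $a,b\in\mathcal C$. For small $t>0$ put

$$
x_t:=X(ta,\bar w),\qquad y_t:=X(tb,\bar w).
$$

These points tend to $\bar x$ as $t\downarrow0$, and $y_t-x_t=tu+o(t)$. The values of $G(\cdot,\bar w)$ at them are $tBa$ and $tBb$, which lie in $K\cap\bar\mu^\perp$. Hence both points belong to $\Omega$, and $g=\psi$ at both. By (4.1) and Taylor's formula,

$$
\frac1{4\kappa}\|y_t-x_t\|^2\le\psi(y_t)-\psi(x_t)-\langle\nabla\psi(x_t),y_t-x_t\rangle=\frac{t^2}2\langle Hu,u\rangle+o(t^2).
$$

Dividing by $t^2$ and letting $t\downarrow0$ gives $\langle Hu,u\rangle\ge\|u\|^2/(2\kappa)$, which proves (iii).

**(iii)⇒(i).** The first two steps are standard.

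*Step 1: $\bar x$ is a strict local minimizer of $\mathcal P(\bar p)$.* Otherwise there are feasible points $x_k\to\bar x$ with $x_k\ne\bar x$ and $g(x_k)\le g(\bar x)$. We may assume that $(x_k-\bar x)/\|x_k-\bar x\|$ tends to a unit vector $u$. Then $Bu\in K$ and

$$
0\le\langle\bar\mu,Bu\rangle=\langle\nabla g(\bar x),u\rangle\le0,
$$

so $u\in\mathcal C$. On the other hand, $\psi(x_k)\le g(x_k)\le g(\bar x)=\psi(\bar x)$. Taylor's formula gives $\langle Hu,u\rangle\le0$, contrary to (2.3).

*Step 2: perturbed minimizers exist and converge.* Fix $\gamma>0$ so small that $M_\gamma(\bar p)=\{\bar x\}$ and the reduction is valid on a neighborhood of $\mathbb B_\gamma(\bar x)\times\{\bar w\}$. The point $X(0,w)$ is feasible for $\mathcal P(w,v)$ and tends to $\bar x$ as $w\to\bar w$. By compactness, $M_\gamma(p)\ne\emptyset$ for $p$ near $\bar p$.

If $p_k=(w_k,v_k)\to\bar p$ and $x_k\in M_\gamma(p_k)$, then

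$$
f(x_k,p_k)\le f(X(0,w_k),p_k)\to f(\bar x,\bar p).
$$

Every cluster point of $\{x_k\}$ therefore lies in $M_\gamma(\bar p)$, so $x_k\to\bar x$. In particular, $x_k$ is a local minimizer of $\mathcal P(p_k)$ for large $k$.

*Step 3: the Lipschitz estimate.* Since $B$ is surjective, the mapping

$$
\Lambda(x,p):=\big(\nabla_xG(x,w)\nabla_xG(x,w)^*\big)^{-1}\nabla_xG(x,w)\,\nabla_xf(x,p)
$$

is $\mathcal C^1$-smooth around $(\bar x,\bar p)$, and $\Lambda(\bar x,\bar p)=\bar\mu$. Let $x$ be a local minimizer of $\mathcal P(p)$ with $(x,p)$ near $(\bar x,\bar p)$. The multiplier provided by (2.4) must equal $\Lambda(x,p)$. Hence $\Lambda(x,p)\in K$, and by Lemma 3.1,

$$
\nabla_x\widehat L\big(x,p,\Lambda(x,p)\big)=0,\qquad\Lambda(x,p)\circ G(x,w)=0. \tag{4.4}
$$

Both left-hand sides are $\mathcal C^1$-smooth functions of $(x,p)$.

We claim that there is $c>0$ such that

$$
\|x-x'\|\le c\,\|p-p'\|\quad\text{for all }p,p'\text{ near }\bar p,\quad x\in M_\gamma(p),\quad x'\in M_\gamma(p'). \tag{4.5}
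$$

If not, there are $p_k,p_k'\to\bar p$, $x_k\in M_\gamma(p_k)$, and $x_k'\in M_\gamma(p_k')$ with $t_k:=\|x_k-x_k'\|>k\|p_k-p_k'\|$. Along a subsequence,

$$
\frac{(x_k,p_k)-(x_k',p_k')}{t_k}\to(u,0)\quad\text{with }\|u\|=1 .
$$

By Step 2, both sequences tend to $(\bar x,\bar p)$ and eventually satisfy (4.4). Put $\nu:=\nabla_x\Lambda(\bar x,\bar p)u$. Applying (2.5) to the two equations in (4.4), and recalling that $G(\bar x,\bar w)=0$, we get

$$
Hu=B^*\nu,\qquad\bar\mu\circ Bu=0. \tag{4.6}
$$

By Lemma 3.2(iii), the second equation says that $u\in\operatorname{span}\mathcal C$.

Let $\mu_k,y_k$ and $\mu_k',y_k'$ be the values of $\Lambda,G$ along the two sequences. All four vectors lie in $K$, and $\langle\mu_k,y_k\rangle=\langle\mu_k',y_k'\rangle=0$. Therefore

$$
\langle\mu_k-\mu_k',\,y_k-y_k'\rangle=-\langle\mu_k,y_k'\rangle-\langle\mu_k',y_k\rangle\le0 .
$$

Dividing by $t_k^2$ and using (2.5) gives $\langle\nu,Bu\rangle\le0$. By the first equation in (4.6), this is $\langle Hu,u\rangle\le0$, which contradicts (2.3) and proves (4.5).

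Taking $p=p'$ in (4.5) shows that $M_\gamma$ is single valued around $\bar p$, and (4.5) is then its Lipschitz continuity. Finally, $m_\gamma(p)=f(M_\gamma(p),p)$ is Lipschitz continuous around $\bar p$ because $f$ is smooth. This proves (i). ∎

## 5. Concluding remarks

The proof shows where the geometry of the Lorentz cone enters. Once the constraints have the form $G(x,w)\in K$ with $G(\bar x,\bar w)=0$ and surjective $B$, the implication (ii)⇒(iii) uses only that $K$ is a closed convex cone and that $\bar\mu$ lies in its dual. The implication (iii)⇒(i) uses self-duality and one further property, Lemma 3.1. It is natural to ask which other cones admit a smooth complementarity equation whose linearization at the vertex describes the span of the exposed face.

Nondegeneracy is used in both directions. It provides the curves $x_t,y_t$ on the face and makes the multiplier a smooth function of $(x,p)$. Full stability can hold without nondegeneracy [14, Example 5.5], and the present argument does not cover that situation.
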